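\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Net}{\mathcal{N}}
\newcommand{\ob}{\mathrm{ob}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ld}{\mathsf{load}}
\newcommand{\st}{\mathsf{store}}
\newcommand{\ts}{\mathsf{test}}
\newcommand{\an}{\mathsf{ans}}
\newcommand{\zero}{\mathtt{0}}
\newcommand{\one}{\mathtt{1}}

\begin{document}

\title[Asymptotic Optimality of Decentralized Critical Observers]{Asymptotic Optimality of Decentralized Critical Observers of Networks of Finite State Machines}
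\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A critical observer reads the events generated by a network of Finite State Machines (FSMs) and reports on--line whether some machine is in a critical state. Pola, Pezzuti, De Santis and Di Benedetto showed that, for a critically observable network of $N$ nondeterministic FSMs with at most $n$ states each, one subset construction per machine suffices. This gives an observer with at most $2^{nN}$ states. For a single FSM the base $2$ can be lowered to $3^{1/3}$, and the same is true of networks whose machines are all critically observable. We prove that for general networks it cannot be lowered: the worst--case size of a smallest critical observer is $2^{(1-o(1))nN}$ when both $n$ and $N$ tend to infinity. Hence no deterministic observer, centralized or decentralized, saves a fixed fraction of the $nN$ bits of memory in the worst case. For every $N\geq 2$ and all $n$ large enough in terms of $N$, the number of bits that can always be saved lies between $0.47\,n$ and $O(n\sqrt{N}\log^{3/2}N)$, even over an alphabet of two events. The networks in the lower bound are obtained from a random set family on a high--dimensional grid, which is analyzed by means of an entropy inequality.
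\end{abstract}

\maketitle

\section{Introduction}

The supervision of a safety--critical system requires a device that raises an alarm exactly when the system is in an unsafe condition. For systems modeled by Finite State Machines (FSMs) such a device is called a critical observer, and a system admitting one is called critically observable. The observer has to run together with the plant, so its memory is a cost that remains after all off--line verification has been completed.

Pola, Pezzuti, De Santis and Di Benedetto \cite{Pola} studied this problem for networks of $N$ nondeterministic FSMs, with at most $n$ states each, in which all events are observed. They proved that the subset construction commutes with parallel composition. A critically observable network is therefore monitored by $N$ local observers and an OR gate, and the doubly exponential bound for the observer of the composed system drops to $2^{nN}$ \cite[Theorem 3.5, Corollary 3.6]{Pola}. We ask how much further this bound can be reduced.

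There is a good reason to expect a large reduction. A critical observer has to produce one bit, the bit is promised to be unambiguous, and nothing is required on words that the plant cannot generate. For one FSM this brings the worst case from $2^n$ down to $\Theta(3^{n/3})$, as follows from the work of Jir\'askov\'a and Pighizzini on self--verifying automata \cite{JP}; see also \cite{MPR}. Independent copies of their automata force about $0.528\,nN$ bits of memory, which is the best lower bound for networks that we can derive from the literature. It is also asymptotically tight if every machine is critically observable on its own. However, as noted in \cite[Example 3.2]{Pola}, a network may be critically observable although one of its machines is not, because the other machines block the ambiguous words.

We show that this effect cancels almost all of the saving. Let $S(n,N)$ be the worst--case number of states of a smallest critical observer. We prove that
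\begin{equation}\label{eq:limit}
\lim_{\min\{n,N\}\to\infty}\frac{\log_2 S(n,N)}{nN}=1 .
\end{equation}
Moreover, there is an absolute constant $c_0$ such that, for every $N\geq 2$ and all $n$ above a threshold depending on $N$,
\begin{equation}\label{eq:twosided}
nN-c_0\,n\sqrt{N}\,(\log_2 N)^{3/2}\;\leq\;\log_2 S(n,N)\;\leq\; nN-0.47\,n .
\end{equation}
The lower bound in (\ref{eq:twosided}) is attained over a common alphabet of two events. Thus the bound of \cite{Pola} can be improved by an exponential factor for each fixed $N$, but no base smaller than $2$ works for all $N$. The lower bounds are unconditional and apply to every deterministic observer architecture. They are asymptotic worst--case statements, and the thresholds in our proofs are very large. Related work is compared with these results in the last section.

Section \ref{sec:prelim} fixes the model and Section \ref{sec:upper} proves the upper bound. Section \ref{sec:networks} reduces the lower bound to a problem on set families, which is solved in Section \ref{sec:family}. The main results are derived in Section \ref{sec:main} and discussed in Section \ref{sec:discussion}.

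\section{Networks of Finite State Machines and critical observers}\label{sec:prelim}

This section collects the tools that we use, and then recalls the model of \cite{Pola}.

\subsection{Notation and preliminary results}

We write $[a;b]$ for the set of integers from $a$ to $b$, and $x^+$ for $\max\{x,0\}$. Logarithms are in base $2$. Distance in $\{0,1\}^w$ is Hamming distance, $e_i$ is the $i$-th unit vector, and translations are taken modulo $2$. A subcube with free set $J\subseteq[1;w]$ is obtained by fixing all coordinates outside $J$; its dimension is $|J|$.

The Shannon entropy is denoted by $\Ent$. We use the chain rule, subadditivity, and the fact that conditioning does not increase entropy \cite{CT}. Let $Y=(Y_1,\dots,Y_w)$ take values in a finite set $W$, let $P$ be its law, and let $\pi$ be the product of the laws of the $Y_i$. Jensen's inequality gives
\begin{equation}\label{eq:tc}
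\sum_{i=1}^w\Ent(Y_i)-\Ent(Y)=\sum_y P(y)\log\frac{P(y)}{\pi(y)}\geq-\log\pi(W)\geq 1-\pi(W).
\end{equation}

Two further results are needed. By the Moon--Moser theorem \cite{MM}, a graph with at most $n$ vertices has at most $3^{n/3}$ maximal cliques. By McDiarmid's inequality \cite{McD}, if $\xi$ is a function of finitely many independent random variables, and changing the $i$-th variable changes $\xi$ by at most $c_i$, then $\Pr(|\xi-\E\xi|\geq a)\leq 2\exp(-2a^2/\sum_i c_i^2)$ for every $a>0$.

\subsection{Networks of Finite State Machines}

An FSM $M=(X,X^0,\Sigma,\delta,C)$ has a finite set of states $X$, a nonempty set of initial states $X^0\subseteq X$, a finite set of labels $\Sigma$, a transition map $\delta:X\times\Sigma\to 2^X$, and a set of critical states $C\subseteq X$. For $z\subseteq X$ and $\omega\in\Sigma^*$, the set of states reachable from $z$ by reading $\omega$ is denoted by $\delta(z,\omega)$. The set $\delta(X^0,\omega)$ is the \emph{estimate} after $\omega$. The word $\omega$ is a \emph{trace} if this estimate is nonempty.

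A network $\Net$ consists of FSMs $M_j=(X_j,X_j^0,\Sigma_j,\delta_j,C_j)$, $j\in[1;N]$, which synchronize on shared labels. Set $\Sigma=\bigcup_j\Sigma_j$, and $\delta_j(x,\sigma)=\{x\}$ for $\sigma\in\Sigma\setminus\Sigma_j$. The parallel composition $\mathbf{M}(\Net)$ has states $\prod_jX_j$, initial states $\prod_jX_j^0$, and transition map $\delta((x_1,\dots,x_N),\sigma)=\prod_j\delta_j(x_j,\sigma)$. A state of $\mathbf{M}(\Net)$ is critical when at least one of its components is critical. We keep inaccessible states, which has no effect on estimates.

A \emph{box} is a product of nonempty sets $z_j\subseteq X_j$. By induction on the length of $\omega$,
\begin{equation}\label{eq:box}
\delta(z_1\times\dots\times z_N,\omega)=\delta_1(z_1,\omega)\times\dots\times\delta_N(z_N,\omega).
\end{equation}

\subsection{Critical observability and size of observers}

A set of states is \emph{pure} if it does not contain both a critical and a noncritical state.

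\begin{definition}
An FSM $M$ is \emph{critically observable} if all its estimates are pure. A \emph{critical observer} for $M$ is a deterministic FSM with the same labels, and with an output in $\{0,1\}$ attached to each state, such that the following holds. It can read every trace $\omega$ of $M$, and its output after $\omega$ is $1$ if the estimate contains a critical state and $0$ if the estimate contains a noncritical state. For a network $\Net$, both notions refer to $\mathbf{M}(\Net)$.
\end{definition}

We state critical observability in the form given in \cite{Masopust}. It coincides with \cite[Definition 2.4]{Pola} when there is a single initial state, as in all the networks constructed in Section \ref{sec:networks}.

\begin{definition}
For a critically observable network $\Net$, let $\ob(\Net)$ be the least number of states of a critical observer. Let $S(n,N)$ be the maximum of $\ob(\Net)$ over critically observable networks of $N$ FSMs with at most $n$ states each.
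\end{definition}

The observer of \cite{Pola} stores the estimate of each $M_j$ separately. Its correctness follows from (\ref{eq:box}), and it shows that $S(n,N)\leq 2^{nN}$.

\section{Design of smaller critical observers}\label{sec:upper}

An observer may replace its estimate by a larger set, provided that no ambiguity can result in the future. This is the idea of \cite{JP}, which we apply here to boxes.

\begin{proposition}\label{prop:upper}
For all $n,N\geq 1$ we have $S(n,N)\leq 3^{n/3}\,2^{n(N-1)}$. If $\Net$ consists of $N$ critically observable FSMs with at most $n$ states each, then $\ob(\Net)\leq 3^{nN/3}$.
\end{proposition}

\begin{proof}
Consider a critically observable network. Call a box $z$ \emph{safe} if $\delta(z,\omega)$ is pure for every word $\omega$. The initial box is safe. By (\ref{eq:box}), the image of a safe box under a label is empty or is a safe box.

Take as observer states the safe boxes that are maximal for inclusion. The initial state is one that contains the initial box. If $\delta(z,\sigma)\neq\varnothing$, the successor of $z$ under $\sigma$ is one that contains $\delta(z,\sigma)$. The output of $z$ is $1$ if and only if $z$ consists of critical states. After each trace the observer state is a pure set containing the estimate, so this is a critical observer.

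To count its states, fix $z'=z_2\times\dots\times z_N$. Form the graph whose vertices are the $x\in X_1$ with $\{x\}\times z'$ safe, and in which $x,x'$ are adjacent if $\{x,x'\}\times z'$ is safe. If a box is not safe, then this is witnessed by runs from at most two of its elements. Hence $z_1\times z'$ is safe if and only if $z_1$ is a clique, and $z_1$ is a maximal clique whenever $z_1\times z'$ is a maximal safe box. There are at most $2^{n(N-1)}$ choices of $z'$, and at most $3^{n/3}$ choices of $z_1$ for each of them.

For the second claim, apply the case $N=1$ to each FSM and take the OR of the outputs.
\end{proof}

\begin{remark}\label{rem:JP}
A self--verifying automaton is a nondeterministic automaton with accepting and rejecting states, in which every word can lead to exactly one of these two kinds. By \cite{JP}, there are such automata with $n$ states whose minimal deterministic automata have $\Theta(3^{n/3})$ states. Add a label leading from the accepting states to a new critical state, and from the rejecting states to a new noncritical state. The resulting FSM is critically observable, and a critical observer must separate any two words that the minimal deterministic automaton separates. Taking $N$ copies over disjoint alphabets gives $\log S(n,N)\geq\frac{\log 3}{3}\,nN-O(N)$. By Proposition \ref{prop:upper}, a larger leading constant requires machines that are not critically observable.
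\end{remark}

\section{From set families to networks}\label{sec:networks}

Let $V$ be a finite set partitioned into $N$ \emph{parts} $V_1,\dots,V_N$, each of size $\nu$, and let $F\subseteq 2^V$ be nonempty. The members of $F$ will play the role of estimates, with $V_j$ held by the $j$-th machine.

\begin{definition}\label{def:test}
A \emph{test} for $F$ is a triple $(b,d,K)$ such that:\newline
(i) $b$ and $d$ are distinct elements of the same part $V_i$;\newline
(ii) $K\subseteq V\setminus V_i$ has at most one element in each part;\newline
(iii) no member of $F$ contains $K\cup\{b,d\}$.\newline
Two members $z,z'\in F$ are \emph{in conflict} if $K\cup\{b\}\subseteq z$ and $K\cup\{d\}\subseteq z'$ for some test $(b,d,K)$. We write $\alpha(F)$ for the largest size of a subfamily with no two members in conflict.
\end{definition}

Conflict is a symmetric relation, and by (iii) no member is in conflict with itself.

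\begin{example}
Let $V_1=\{b,d\}$, $V_2=\{v,v'\}$ and $F=\{\{b,v\},\{d,v\},\{b,d,v'\}\}$. Then $(b,d,\{v\})$ is a test. Think of it as an event that takes $b$ to a critical state, takes $d$ and $v$ to noncritical states, and is not enabled at $v'$. The first member of $F$ leads to an alarm and the second does not, so an observer must keep them apart. The third member makes the first machine ambiguous, but in that case the second machine blocks the event.
\end{example}

The next result implements this mechanism with two labels. The network stores $R$ members of $F$ at a time, so that the states needed for control are negligible when $R$ is large.

\begin{proposition}\label{prop:network}
There is a constant $c_F$ with the following property. For every $R\geq1$ there is a critically observable network $\Net_R$ of $N$ FSMs, each with labels $\{\zero,\one\}$, one initial state, and $(\nu+3)R+c_F$ states, such that
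\[
\ob(\Net_R)\geq\bigl(|F|/\alpha(F)\bigr)^{R}.
\]
More generally, $p\geq1$ copies of $\Net_R$ over disjoint alphabets form a critically observable network whose critical observers have at least $(|F|/\alpha(F))^{pR}$ states.
\end{proposition}

\begin{proof}
List the members of $F$ as $z^1,\dots,z^f$ and the tests as $\theta_1,\dots,\theta_g$. Let $*$ be a new symbol, and set $z^c_j=(z^c\cap V_j)\cup\{*\}$. With $v$ ranging over $V_j\cup\{*\}$, the states of $M_j$ are
\[
\begin{array}{ll}
\ld(c),\ c\in[0;f], & \st(v,i),\ i\in[1;R],\\
\ts(v,c),\ c\in[0;g],\qquad & \an(o,i),\ o\in\{0,1\},\ i\in[0;R+1].
\end{array}
\]
Their number has the required form. The initial state is $\ld(0)$, and the only critical state is $\an(1,R+1)$. Label $\zero$ takes $\ld(c)$ to $\ld(c+1)$ for $c<f$, takes $\ts(v,c)$ to $\ts(v,c+1)$ for $c<g$, and is a self--loop at every $\st(v,i)$. The transitions with label $\one$ are:
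\begin{itemize}
\item for $c\in[1;f]$, from $\ld(c)$ to $\ld(0)$ and to every $\st(v,1)$ with $v\in z^c_j$;
\item from $\st(v,i)$ to $\st(v,i+1)$ for $i<R$, and from $\st(v,R)$ to $\ts(v,0)$;
\item if $\theta_c=(b,d,K)$ and $b,d\in V_j$, from $\ts(b,c)$ to $\an(1,0)$ and from $\ts(d,c)$ to $\an(0,0)$;
\item if $\theta_c=(b,d,K)$ and $b,d\notin V_j$, from $\ts(v,c)$ to $\an(0,0)$, where $v$ is the element of $K\cap V_j$, or $v=*$ if $K\cap V_j=\varnothing$;
\item from $\an(o,i)$ to $\an(o,i+1)$ for $i\leq R$.
\end{itemize}
There are no other transitions. In particular, $\one$ is not enabled at $\ld(0)$ or at $\ts(v,0)$.

\textit{Estimates.} Set $\gamma_c=\zero^c\one$ for $c\geq 0$, and consider a word $\omega=\gamma_{c_1}\cdots\gamma_{c_\mu}$ with $\mu\geq0$. Call an integer $q$ \emph{loaded} if $q\in[1;\mu]$ and $c_1,\dots,c_q\in[1;f]$. This notion does not depend on $j$. By induction on $\mu$, the estimate of $M_j$ after $\omega$ contains:
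\begin{itemize}
\item $\ld(0)$ if and only if $\mu=0$ or $\mu$ is loaded;
\item $\st(v,i)$ if and only if $q=\mu-i+1$ is loaded and $v\in z_j^{c_q}$;
\item $\ts(v,0)$ if and only if $q=\mu-R$ is loaded and $v\in z_j^{c_q}$;
\item no state $\ld(c)$ or $\ts(v,c)$ with $c>0$.
\end{itemize}
Now append $\gamma_c\one^{R+1}$ to $\omega$. Among the states that can occur after $\omega\gamma_c$, only $\an(0,0)$ and $\an(1,0)$ can read $\one^{R+1}$. Indeed, $\st(v,i)$ reaches $\ts(v,0)$ within $R$ steps and is then blocked, and $\an(o,i)$ allows only $R+1-i$ steps. Hence every run of $M_j$ on $\omega\gamma_c\one^{R+1}$ is in some $\ts(v,0)$ after $\omega$, and leaves $\ts(v,c)$ on the last letter of $\gamma_c$.

Together with (\ref{eq:box}), this shows that $\omega\gamma_c\one^{R+1}$ is a trace of the network if and only if $q=\mu-R$ is loaded, $c\in[1;g]$, and the test $\theta_c=(b,d,K)$ satisfies
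\[
K\subseteq z^{c_q}\quad\text{and}\quad\{b,d\}\cap z^{c_q}\neq\varnothing .
\]
In that case $z^{c_q}$ contains exactly one of $b$ and $d$, by Definition \ref{def:test}(iii). The estimate of the network is then a single state, which is critical if $b\in z^{c_q}$ and noncritical if $d\in z^{c_q}$.

\textit{Critical observability.} A word that leads some $M_j$ to its critical state ends in $\one^{R+2}$, so it has the form $\omega\gamma_c\one^{R+1}$ just analyzed. All estimates are therefore pure. For $p$ copies over disjoint alphabets, each estimate is a product of pure sets and is pure as well.

\textit{Lower bound.} Consider $p$ copies and a critical observer for them. A \emph{content} assigns a member of $F$ to each pair consisting of a copy and a position $q\in[1;R]$. Its loading word lists, one copy after another and in the alphabet of that copy, the word $\gamma_{c_1}\cdots\gamma_{c_R}$, where $z^{c_q}$ is the member at position $q$. Each loading word is a trace, after which no machine can be in a critical state.

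Suppose that two contents have entries in conflict at position $q$ of some copy, as witnessed by the test $\theta_c$. Append to both loading words the word $\gamma_0^{\,q}\gamma_c\one^{R+1}$ in the alphabet of that copy. By the description of the estimates, both extensions are traces, one leading only to critical states and the other only to noncritical states. So the two loading words lead to different states of the observer.

The contents that lead to a given observer state thus lie in a product of $pR$ conflict--free subfamilies, and there are at most $\alpha(F)^{pR}$ of them. The total number of contents is $|F|^{pR}$, and the bound follows.
\end{proof}

\section{A large family with only small conflict--free subfamilies}\label{sec:family}

We look for a family in which $\log|F|$ is close to $|V|$ while $\log\alpha(F)$ is much smaller than $|V|$. These requirements compete, since each test exists only because some sets have been excluded from $F$. The construction makes one excluded pattern support many tests. If a binary vector $\psi$ is forbidden, then any two of its lower neighbors $\psi-e_i$ and $\psi-e_j$ can be put in conflict, so a conflict--free family has to give up all but one of them.

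For this to work, all bits of $\psi$ must lie in one part, and a test cannot inspect more than two elements of that part. We therefore add a little redundancy, which allows the remaining bits to be read from other parts. We then forbid patterns along all lines of a grid, so that the losses of a conflict--free family accumulate over the directions.

Throughout this section $s\geq2$ and $w\geq64$ are integers, and
\[
\lambda=\log w,\qquad k=\lceil10\lambda\rceil,\qquad
\rho=w^{-2}(1-w^{-2})^{w+\binom w2},\qquad
\eta=\frac{\rho}{4\lambda},\qquad\kappa=11\lambda^2 .
\]
Note that $6\leq k\leq w$. Since $1+w+\binom w2\leq w^2$, we also have $e^{-1}w^{-2}\leq\rho\leq w^{-2}$.

\subsection{Two auxiliary codes}

The first code provides the redundancy. Its construction is due to Graham and Sloane \cite{GS}.

\begin{lemma}\label{lem:Q}
There is a family $Q$ of at least $2^s/(s+1)^2$ subsets of $[1;s]$ such that, for all $q,q'\in Q$ and $r\in[1;s]$, the inclusion $q\setminus\{r\}\subseteq q'$ implies $q=q'$.
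\end{lemma}

\begin{proof}
Classify the subsets by their size and by the sum of their elements modulo $s$, and let $Q$ be a largest class. If $q\setminus\{r\}\subseteq q'$ and $q\neq q'$, then equality of sizes forces $r\in q$ and $q'=(q\setminus\{r\})\cup\{r'\}$ for some $r'\notin q$. The sums then differ modulo $s$, a contradiction.
\end{proof}

The second code provides the forbidden patterns.

\begin{lemma}\label{lem:Phi}
There is a set $\Phi\subseteq\{0,1\}^w$ such that:\newline
(i) distinct points of $\Phi$ are at distance at least $3$;\newline
(ii) $\frac12\rho|D|\leq|\Phi\cap D|\leq\frac32\rho|D|$ for every subcube $D$ of dimension at least $k$.\newline
Every translate of $\Phi$ has the same properties.
\end{lemma}

\begin{proof}
Mark the points independently, each with probability $w^{-2}$. Let $\Phi$ consist of the marked points that have no other marked point within distance $2$. Then (i) holds, and each point belongs to $\Phi$ with probability $\rho$.

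Fix a subcube $D$ of dimension at least $k$, so that $|D|\geq w^{10}$. Changing the mark of a point $y$ changes $|\Phi\cap D|$ by at most the number $c_y$ of points of $D$ within distance $2$ of $y$. We have $c_y\leq w^2$ and $\sum_yc_y\leq w^2|D|$, hence $\sum_yc_y^2\leq w^4|D|$. By McDiarmid's inequality, (ii) fails for $D$ with probability at most
\[
2\exp\bigl(-\rho^2|D|/(2w^4)\bigr)\leq2\exp(-w^2/15).
\]
There are $3^w$ subcubes, and $2\cdot3^w\exp(-w^2/15)<1$ for $w\geq64$. So some marking satisfies (ii). Translations preserve distances and permute the subcubes of each dimension.
\end{proof}

\subsection{An entropy inequality on one line}

For $r\in[1;s]$, define $h_r:Q\to\{0,1\}$ by $h_r(q)=1$ if and only if $r\in q$, and apply $h_r$ to vectors in $Q^w$ coordinatewise. Let $\Psi$ be a translate of $\Phi$. Two vectors $y,y'\in Q^w$ form an \emph{$(r,\Psi)$--pair} if there are $\psi\in\Psi$ and indices $i\neq j$ with $\psi_i=\psi_j=1$ such that
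\[
h_r(y)=\psi-e_i,\qquad h_r(y')=\psi-e_j,\qquad y_l=y'_l\ \text{ for all } l\notin\{i,j\}.
\]
The next lemma shows that avoiding such pairs forces the coordinates to be dependent, unless their $r$-th bits have little entropy.

\begin{lemma}\label{lem:line}
Let $W\subseteq Q^w$ contain no $(r,\Psi)$--pair. Then every random vector $Y$ with values in $W$ satisfies
\[
\sum_{i=1}^w\Ent(Y_i)-\Ent(Y)\;\geq\;\eta\Bigl(\sum_{i=1}^w\Ent(h_r(Y_i))-\kappa\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\pi$ be the product of the laws of the $Y_i$. By (\ref{eq:tc}), it is enough to bound $1-\pi(W)$ from below. Let $U$ and $U'$ be independent vectors with law $\pi$. Set
\[
B=h_r(U),\qquad B'=h_r(U'),\qquad I=\{i: B_i=1,\ B'_i=0\},
\]
and let $U^{(i)}$ be obtained from $U$ by replacing $U_i$ with $U_i'$.

If $B\in\Psi$ and $i,j\in I$ are distinct, then $U^{(i)}$ and $U^{(j)}$ form an $(r,\Psi)$--pair. So, when $B\in\Psi$, at most one $i\in I$ has $U^{(i)}\in W$. The events $E_i=\{B\in\Psi,\ i\in I,\ U^{(i)}\notin W\}$ therefore satisfy
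\[
\sum_i\Pr(E_i)\geq\E\bigl[\mathbf 1_\Psi(B)\,(|I|-1)^+\bigr].
\]
Exchanging $U_i$ and $U'_i$ preserves the law of $(U,U')$. Hence $E_i$ has the same probability as
\[
E_i'=\{U\notin W,\ B_i=0,\ B'_i=1,\ B+e_i\in\Psi\}.
\]
The events $E'_i$ are pairwise disjoint, because $\Psi$ has no two points at distance $2$. Each of them implies $U\notin W$, and so
\begin{equation}\label{eq:switch}
1-\pi(W)\geq\E\bigl[\mathbf 1_\Psi(B)\,(|I|-1)^+\bigr].
\end{equation}

Now condition on the set $J=\{i:B_i\neq B'_i\}$ and on the coordinates of $B$ outside $J$. The pairs $(B_i,B_i')$ are independent, and each takes the values $(1,0)$ and $(0,1)$ with equal probability. Thus $B$ is conditionally uniform on a subcube $D$ with free set $J$, and $|I|=\sum_{i\in J}B_i$. Suppose that $|J|>k$. Apply the lower bound of Lemma \ref{lem:Phi}(ii) to the subcubes $\{y\in D:y_i=1\}$, $i\in J$, and the upper bound to $D$. The conditional expectation of $\mathbf 1_\Psi(B)(|I|-1)^+$ is then at least
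\[
\sum_{i\in J}\frac{|\{y\in\Psi\cap D:y_i=1\}|}{|D|}-\frac{|\Psi\cap D|}{|D|}
\geq\frac{\rho}{4}|J|-\frac{3\rho}{2}\geq\frac\rho4(|J|-k).
\]
The lower bound $\frac\rho4(|J|-k)$ also holds when $|J|\leq k$, since it is then nonpositive. By (\ref{eq:switch}),
\begin{equation}\label{eq:J}
1-\pi(W)\geq\frac\rho4\bigl(\E|J|-k\bigr).
\end{equation}

Finally, let $p_i\leq1/2$ be the probability of the less likely value of $B_i$. Then $\E|J|=\sum_i2p_i(1-p_i)\geq\sum_ip_i$. Gibbs' inequality, with reference distribution $(1/w,1-1/w)$, gives
\[
\Ent(h_r(Y_i))=\Ent(B_i)\leq p_i\lambda-\log(1-1/w)\leq p_i\lambda+2/w .
\]
Hence $\lambda\,\E|J|\geq\sum_i\Ent(h_r(Y_i))-2$. Substituting in (\ref{eq:J}) and using $k\lambda+2\leq\kappa$ completes the proof.
\end{proof}

\subsection{The family on the grid}

Set
\[
T=\lceil\lambda/\eta\rceil,\qquad t=sT,\qquad G=[1;w]^t,\qquad V=G\times[1;s],\qquad m=|V|=sw^t .
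\]
The \emph{type} of a direction $\tau\in[1;t]$ is the integer $r(\tau)\in[1;s]$ congruent to $\tau$ modulo $s$. Partition $V$ into the $sw$ parts
\begin{equation}\label{eq:parts}
V_{r,a}=\Bigl\{(x,r)\,:\,x\in G,\ \sum_{\tau:\,r(\tau)\neq r}x_\tau\equiv a\pmod w\Bigr\},\qquad r\in[1;s],\ a\in[1;w].
\end{equation}
The sum has at least one term because $s\geq2$. So every part has $\nu=w^{t-1}$ elements.

A \emph{line} in direction $\tau$ is a set of $w$ points of $G$ that differ only in coordinate $\tau$; we index its points by that coordinate. For $z\subseteq V$ and $x\in G$, let $z_x=\{r:(x,r)\in z\}$. For $P\subseteq G$, let $z_P=(z_x)_{x\in P}$. Given a translate $\Phi_\ell$ of $\Phi$ for each line $\ell$, define $F$ as the family of all $z\subseteq V$ such that:\newline
(F1) $z_x\in Q$ for every $x\in G$;\newline
(F2) $h_{r(\tau)}(z_\ell)\notin\Phi_\ell$ for every direction $\tau$ and every line $\ell$ in direction $\tau$.

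\begin{lemma}\label{lem:large}
The translates $\Phi_\ell$ can be chosen so that $F\neq\varnothing$ and
\[
\log|F|\geq m\Bigl(1-\frac{2\log(s+1)}{s}-\frac{13\lambda^2}{w}\Bigr).
\]
\end{lemma}

\begin{proof}
There are $tw^{t-1}=Tm/w$ lines. Choose their translation vectors independently and uniformly. A fixed $z$ satisfying (F1) violates (F2) on a given line with probability $|\Phi|/2^w\leq3\rho/2$, and these events are independent for different lines. By averaging, some choice gives
\[
|F|\geq|Q|^{w^t}(1-3\rho/2)^{Tm/w}>0 .
\]
We have $\log|Q|\geq s-2\log(s+1)$ and $-\log(1-3\rho/2)\leq3\rho$. Moreover, $3\rho T\leq12\lambda^2+3\rho\leq13\lambda^2$. The claim follows by taking logarithms.
\end{proof}

We fix such translates from now on. The partition (\ref{eq:parts}) has been designed for the following property.

\begin{lemma}\label{lem:pair}
Let $\ell$ be a line in direction $\tau$, let $r=r(\tau)$, and let $z,z'\in F$. If $z_\ell$ and $z'_\ell$ form an $(r,\Phi_\ell)$--pair, then $z$ and $z'$ are in conflict.
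\end{lemma}

\begin{proof}
Let $\psi,i,j$ be as in the definition of a pair, and let $x$ and $x'$ be the points of $\ell$ with indices $i$ and $j$. Set
\[
b=(x',r),\qquad d=(x,r),\qquad
K=\bigl\{(y,r'): y\in\ell\setminus\{x,x'\},\ r'\in z_y\setminus\{r\}\bigr\}.
\]
Then $K\cup\{b\}\subseteq z$ and $K\cup\{d\}\subseteq z'$. We check that $(b,d,K)$ satisfies Definition \ref{def:test}.\newline
\textit{Condition (i).} The sum in (\ref{eq:parts}) for $r$ omits coordinate $\tau$, so it is constant on $\ell$. Hence $b$ and $d$ lie in the same part $V_{r,a}$.\newline
\textit{Condition (ii).} For $r'\neq r$ the sum includes coordinate $\tau$, so it takes distinct values modulo $w$ on $\ell$. Hence the elements of $K$ lie in distinct parts, all of the form $V_{r',a'}$ with $r'\neq r$.\newline
\textit{Condition (iii).} Suppose that $z''\in F$ contains $K\cup\{b,d\}$. For $y\in\ell\setminus\{x,x'\}$ we have $z_y\setminus\{r\}\subseteq z''_y$, and Lemma \ref{lem:Q} gives $z''_y=z_y$. Also $r\in z''_x$ and $r\in z''_{x'}$. Thus $h_r(z''_\ell)=\psi\in\Phi_\ell$, contrary to (F2).
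\end{proof}

\begin{lemma}\label{lem:small}
$\log\alpha(F)\leq12\lambda^2m/w$.
\end{lemma}

\begin{proof}
Let $Z$ be uniformly distributed on a conflict--free subfamily of size $\alpha(F)$. Order $G$ lexicographically, with the first coordinate most significant. For $x\in G$ and $\tau\in[0;t]$, let $P_\tau(x)$ be the set of points that strictly precede $x$ and agree with $x$ in coordinates $\tau+1,\dots,t$. These sets increase with $\tau$, from the empty set to the set of all predecessors of $x$. Define
\[
A_\tau=\sum_{x\in G}\Ent\bigl(Z_x\mid Z_{P_\tau(x)}\bigr).
\]
Then $A_0\leq m$, and the chain rule gives $A_t=\Ent(Z)=\log\alpha(F)$.

Let $\ell$ be a line in direction $\tau$. Let $P(\ell)$ be the set $P_\tau(x^0)$, where $x^0$ is the first point of $\ell$. Thus $y\in P(\ell)$ if and only if $(y_1,\dots,y_{\tau-1})$ strictly precedes $(x^0_1,\dots,x^0_{\tau-1})$ and $y$ agrees with $x^0$ in coordinates $\tau+1,\dots,t$. For every $x\in\ell$ we have
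\[
P_{\tau-1}(x)\subseteq P(\ell),\qquad P_\tau(x)=P(\ell)\cup\{y\in\ell: y_\tau<x_\tau\}.
\]
By the first relation, the points of $\ell$ contribute at least $\sum_{x\in\ell}\Ent(Z_x\mid Z_{P(\ell)})$ to $A_{\tau-1}$. By the second relation and the chain rule, they contribute exactly $\Ent(Z_\ell\mid Z_{P(\ell)})$ to $A_\tau$.

By Lemma \ref{lem:pair}, the range of $Z_\ell$ contains no $(r(\tau),\Phi_\ell)$--pair. We may therefore apply Lemma \ref{lem:line} to the conditional law of $Z_\ell$ given any value of $Z_{P(\ell)}$. Averaging over these values and summing over the $w^{t-1}$ lines in direction $\tau$, we obtain
\begin{equation}\label{eq:step}
A_{\tau-1}-A_\tau\geq\eta\Bigl(\sum_{\ell}\sum_{x\in\ell}\Ent\bigl(h_{r(\tau)}(Z_x)\mid Z_{P(\ell)}\bigr)-\kappa w^{t-1}\Bigr).
\end{equation}

Fix $u\in[1;T]$ and sum (\ref{eq:step}) over $\tau\in[(u-1)s+1;us]$. Each type occurs exactly once among these directions. For their lines we have $P(\ell)\subseteq P_{us}(x)$ whenever $x\in\ell$. Hence
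\begin{align*}
A_{(u-1)s}-A_{us}&\geq\eta\Bigl(\sum_{x\in G}\sum_{r=1}^s\Ent\bigl(h_r(Z_x)\mid Z_{P_{us}(x)}\bigr)-\kappa sw^{t-1}\Bigr)\\
&\geq\eta\bigl(A_{us}-\kappa m/w\bigr),
\end{align*}
where the last inequality holds because the bits $h_1(Z_x),\dots,h_s(Z_x)$ determine $Z_x$. Equivalently,
\[
A_{us}-\kappa m/w\leq(1+\eta)^{-1}\bigl(A_{(u-1)s}-\kappa m/w\bigr).
\]
Since $0<\eta\leq1$, we have $(1+\eta)^T\geq2^{\eta T}\geq w$. Iterating over $u$ gives $A_t\leq(\kappa+1)m/w\leq12\lambda^2m/w$.
\end{proof}

\section{Lower bounds for critical observers and model reduction}\label{sec:main}

We can now combine the two preceding sections. Set
\[
\Delta(s,w)=\frac{2\log(s+1)}{s}+\frac{26\log^2w}{w}.
\]

\begin{proposition}\label{prop:combined}
Let $s\geq2$ and $w\geq64$ satisfy $\Delta(s,w)<1$. There is $n_1(s,w)$ such that the following holds for all $n\geq n_1(s,w)$, $p\geq1$ and $N\geq psw$. Some critically observable network $\Net$ of $N$ FSMs, each with at most $n$ states, two labels and one initial state, has $2p$ labels in total and satisfies
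\[
\log\ob(\Net)\geq\bigl(1-\Delta(s,w)\bigr)\,n\,psw .
\]
\end{proposition}

\begin{proof}
Let $F$ be the family of Section \ref{sec:family}, which has $sw$ parts of size $\nu\geq w$. By Lemmas \ref{lem:large} and \ref{lem:small},
\[
\log\frac{|F|}{\alpha(F)}\geq\nu sw\Bigl(1-\frac{2\log(s+1)}{s}-\frac{25\lambda^2}{w}\Bigr).
\]
Apply Proposition \ref{prop:network} with $p$ copies and $R=\lfloor(n-c_F)/(\nu+3)\rfloor$. As $n$ grows, $R\nu/n$ tends to $\nu/(\nu+3)\geq1-3/w$. So there is a threshold, depending only on $s$ and $w$, above which $R\geq1$ and $R\nu\geq(1-4/w)n$. Since $4\leq\lambda^2$, we get the stated bound for a network of $psw$ FSMs.

Add $N-psw$ FSMs, each consisting of one noncritical state with self--loops on the two labels of the first copy. This changes neither the traces nor their criticality.
\end{proof}

\begin{theorem}\label{th:fixed}
There is an absolute constant $c_0$ with the following property. For every $N\geq2$ there is $n_0(N)$ such that, for all $n\geq n_0(N)$, some critically observable network $\Net$ of $N$ FSMs with at most $n$ states each, over a common alphabet of two labels, satisfies
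\[
\log\ob(\Net)\geq nN-c_0\,n\sqrt N\,(\log N)^{3/2}.
\]
\end{theorem}

\begin{proof}
For large $N$, choose $s=\lfloor\sqrt{N/\log N}\rfloor$ and $w=\lfloor N/s\rfloor$. Then $s\geq2$, $w\geq64$, $N-s<sw\leq N$ and $w=\Theta(\sqrt{N\log N})$. Hence $\Delta(s,w)=O((\log N)^{3/2}/\sqrt N)$, which is less than $1$ for large $N$. Proposition \ref{prop:combined} with $p=1$ gives
\[
\log\ob(\Net)\geq nN-ns-nN\Delta(s,w),
\]
as required. For the finitely many remaining values of $N$, enlarge $c_0$ so that the claimed lower bound is nonpositive.
\end{proof}

\begin{theorem}\label{th:limit}
For every $\epsilon\in(0,1)$ there is $n_\epsilon$ such that, for all $n,N\geq n_\epsilon$, some critically observable network $\Net$ of $N$ FSMs, each with at most $n$ states and two labels, satisfies
\[
\ob(\Net)\geq2^{(1-\epsilon)nN}.
\]
\end{theorem}

\begin{proof}
Fix $s\geq 2$ and $w\geq 64$ with $\Delta(s,w)\leq\epsilon/2$, and let $n_\epsilon=\max\{n_1(s,w),\,2sw/\epsilon\}$. For $N\geq n_\epsilon$, the integer $p=\lfloor N/(sw)\rfloor$ satisfies $psw\geq(1-\epsilon/2)N$. Proposition \ref{prop:combined} gives $\log\ob(\Net)\geq(1-\epsilon/2)^2nN\geq(1-\epsilon)nN$.
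\end{proof}

Since $1-\frac{\log3}{3}>0.47$, Proposition \ref{prop:upper} and the two theorems prove (\ref{eq:limit}) and (\ref{eq:twosided}). Table \ref{tab:bounds} compares these bounds with the earlier ones.

\begin{table}[h]
\begin{center}
{\small
\begin{tabular}{lll}
\hline
$\log S(n,N)$ & From earlier work & This paper\\ \hline
Upper bound & $nN$, by \cite{Pola} & $nN-0.47\,n$\\
Lower bound & $0.528\,nN-O(N)$, by \cite{JP} & $nN-O(n\sqrt N\log^{3/2}N)$\\ \hline
\end{tabular}
}
\end{center}
\caption{Worst--case memory of a smallest critical observer, in bits. The new lower bound assumes $N\geq 2$ and $n\geq n_0(N)$.}
\label{tab:bounds}
\end{table}

We conclude with the consequences for the two techniques of \cite{Pola}, decentralization and model reduction. A \emph{bank of observers} for a network of $N$ FSMs consists of $N$ deterministic FSMs and a Boolean function of their current states, such that their parallel composition with this output is a critical observer. Each member of the bank may read any subset of the labels, and the function need not be an OR.

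\begin{corollary}\label{cor:bank}
Let $\epsilon\in(0,1)$ and $n,N\geq n_\epsilon$, and let $\Net$ be the network of Theorem \ref{th:limit}.\newline
(i) Every bank of observers for $\Net$ uses at least $(1-\epsilon)nN$ bits of memory, and its members have at least $N2^{(1-\epsilon)n}$ states in total.\newline
(ii) If the subset construction applied to $\mathbf M(\Net')$, for some network $\Net'$, is a critical observer for $\Net$, then the FSMs of $\Net'$ have at least $(1-\epsilon)nN$ states in total.
\end{corollary}

\begin{proof}
The product of the sizes of the members of a bank is at least $\ob(\Net)$. Taking logarithms gives the first claim in (i), and the inequality of arithmetic and geometric means gives the second. For (ii), let $n'$ be the total number of states of the FSMs of $\Net'$. By (\ref{eq:box}), $\mathbf M(\Net')$ has at most $2^{n'}$ estimates, so $2^{n'}\geq\ob(\Net)$.
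\end{proof}

By comparison, the bank of \cite{Pola} uses at most $nN$ bits and $N2^n$ states, and the unreduced network has at most $nN$ states. Part (ii) applies to the bisimulation quotient of \cite[Theorem 4.8]{Pola}, and equally to any other reduction that preserves the observer in the same sense.

\section{Discussion}\label{sec:discussion}

We have shown that storing the full estimate of every machine is optimal in the worst case, up to a factor $1+o(1)$ in memory, when the number of machines and their size both grow. By Proposition \ref{prop:upper}, the increase of the base from $3^{1/3}$ to $2$ is due to machines whose ambiguity is removed only by the rest of the network.

The closest work on networks, after \cite{Pola}, is that of Masopust \cite{Masopust}. It shows that deciding critical observability is NL--complete for one FSM and PSPACE--complete for networks, in a setting that allows general sets of critical tuples. Those results concern verification, for which no observer has to be built. Our bounds concern the observer itself and say nothing about the cost of verification.

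The closest work on size concerns a single automaton. Assent and Seibert \cite{AS} reduced the subset construction for self--verifying automata to $O(2^n/\sqrt n)$ states. Jir\'askov\'a and Pighizzini \cite{JP} found the optimal bound through maximal cliques, and Moreira, Pighizzini and Reis \cite{MPR} treated automata whose answer is unspecified on some words. The case $N=1$ of Proposition \ref{prop:upper} is essentially theirs, and the general case is a short adaptation. To our knowledge, no lower bound with base above $3^{1/3}$ was known for critical observers of networks.

Several ingredients of the lower bound are classical. Bounding memory by the number of compatible classes needed to cover all cases goes back to the minimization of incompletely specified machines \cite{PU} and to zero--error coding with side information \cite{Wit}. Lemma \ref{lem:Q} is taken from \cite{GS}. Equidistribution on subcubes, as in Lemma \ref{lem:Phi}, is the kind of property studied for bit--fixing sources \cite{CGH}, and constraints on all lines of a grid come from product codes \cite{Elias}. What is new here is the reduction in Proposition \ref{prop:network}, the inequality in Lemma \ref{lem:line}, and their combination on the partitioned grid (\ref{eq:parts}).

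Two questions remain open. First, we have not determined the second--order term: for large $n$, the saving $nN-\log S(n,N)$ lies between $0.47\,n$ and $O(n\sqrt N\log^{3/2}N)$. Second, our construction is informative only for large $N$, and its threshold on $n$ is very large because the machines enumerate the family $F$. It would be interesting to know the exact exponential growth rate of $S(n,2)$.

\end{document}
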